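# Online Data Screening with Bounded-Length Sequential Patterns in Sublinear Time per Packet

Claude

*Autonomous unpublished manuscript*

***Abstract*—Data screening deletes every packet that takes part in an occurrence of a known time-span sequential pattern. Testing $K$ patterns separately costs order $K$ per packet. We show that $\tilde O(K^{1-1/R})$ amortized time per packet suffices, for patterns of length at most a constant $R$ and packets with a constant number of fields. The bound holds for all maximum delays and all packet rates. The algorithm is online, with a look-ahead of $1+\varepsilon$ times the longest time span of a pattern, for any fixed $\varepsilon>0$. If the delays also have lower bounds, $K$ is replaced by a weight that grows as the delay intervals become narrow. The method solves online dictionary matching with any fixed number $R-1$ of gaps. When the gaps share their lower bound, it takes $\tilde O(M^{1-1/R})$ amortized time per character, plus output time, for a dictionary of size $M$. For labelled patterns in the semigroup model, we prove an unconditional lower bound that matches the screening bound up to polylogarithmic factors.**

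***Index Terms*—data screening, sequential pattern, online algorithm, dictionary matching with gaps, semigroup model.**

## I. Introduction

A darknet sensor receives millions of packets a day. Many come from well-known malware, and they hide the early signs of new attacks. Tsuruta et al. [1] proposed to describe such packets by *event pattern delay sequences* (EPD sequences), for example

$$(10.{*}.{*}.{*},\ *,\ 22)\xrightarrow{0.2}(10.{*}.{*}.{*},\ *,\ 23)\xrightarrow{3.0}({*}.{*}.{*}.{*},\ 6000,\ 80??).$$

Each triple constrains an address and two ports, and each number over an arrow bounds the time between two packets. Every packet that takes part in an occurrence is deleted. They proved that choosing a best set of sequences is NP-hard, gave an Apriori-like heuristic, and left online screening as future work.

An online system must test many sequences against the same traffic, both to rate candidates and to delete packets. Testing $K$ sequences separately takes order $K$ time per packet. An index on events does not help in the worst case, since one packet may be relevant to every sequence. Cutting the traffic into independent pieces, as in [1], loses the occurrences that cross a cut.

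The same obstacle appears in intrusion detection as *dictionary matching with gaps*. Amir et al. [2] treated patterns with one gap and common gap bounds, and posed the problem without these two restrictions as open. Their extension to a few gaps [3] keeps the common bounds, and its time per character grows with the width of the gap. Haapasalo et al. [4] allow general patterns, but pay for every occurrence of a pattern prefix. For one gap with common bounds, Amir et al. [5] obtained $O(\mathit{lsc}+\sqrt{\mathit{lsc}\cdot K})$ time per character plus output time, where $\mathit{lsc}$ is the length of the longest suffix chain of subpatterns. They also gave weaker bounds for one gap with individual bounds. To our knowledge, for two or more bounded gaps, no time per character polynomially below the dictionary size was known to hold for all gap widths.

The lower bound in [5] assumes the 3SUM hypothesis, which Alman and Vassilevska Williams [6] have refuted. Afshani and Nielsen [7] proved unconditional pointer machine bounds for indexing patterns with several gaps, and their work is the closest to our lower bound.

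In this paper, the maximum length $R\ge2$ and the number of fields of a packet are constants. We allow each delay to have a lower bound as well as an upper bound, and we assign a weight $W$ to a set of patterns. For $K$ EPD sequences, $W\le RK$. Our results are as follows.

1. Completed occurrences are detected at once, in $\tilde O(W^{1-1/R})$ worst-case time per packet (Theorem 1).
2. The covered packets are found exactly in $\tilde O(W^{1-1/R})$ amortized time per packet. This works online with nearly the least possible look-ahead (Theorems 2 and 3). It also yields estimates of the cover rates of all given candidates (Corollary 1).
3. The detection bound carries over to dictionary matching with $R-1$ gaps and individual gap bounds (Theorem 4). There is a polynomial gain if the gaps share a lower bound or are wide, but not for arbitrary narrow gaps.
4. The exponent $1-1/R$ is optimal in the semigroup model, and so is the price paid for narrow delay intervals (Theorem 5).

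We cut the traffic into blocks of about $W^{1/R}$ packets and tabulate all short subsequences of a block once for all patterns. The main step is to move a pattern across a whole block, and to describe everything it covers there, in time nearly linear in its own weight. Three ingredients are known. Bille et al. [8] keep lists of intervals as the state of a single gapped pattern. Amarilli et al. [9] use the closure of occurrences under coordinatewise minima. Periodic rebuilding is a standard device, used for instance by Chan [10].

Section II gives the definitions and Section III proves the main step. Sections IV and V give the algorithms and their applications. Section VI proves the lower bound.

## II. Preliminaries

Fix integers $R\ge2$ and $c\ge1$. An *event* is a point of $\mathbb R^c$. An *incident database* is a sequence $D=((t_1,e_1),\ldots,(t_n,e_n))$ of times and events with $t_1\le\cdots\le t_n$. Simultaneous incidents are ordered by arrival, and we identify an incident with its index. A *box* is a product of closed, possibly unbounded, intervals.

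*Definition 1 (Rules):* A *rule* of length $r\le R$ is a sequence $\pi=(p_1,I_1,p_2,\ldots,I_{r-1},p_r)$. Each $p_i$ is a box in $\mathbb R^c$, and $I_i=[\lambda_i,\tau_i]$ with $0\le\lambda_i<\tau_i\le\infty$. We write $\pi[i..j]$ for the rule $(p_i,I_i,\ldots,p_j)$.

*Definition 2 (Occurrences and covers):* An *occurrence* of $\pi$ is a sequence of indices $u_1<\cdots<u_r$ with $e_{u_i}\in p_i$ for $i\le r$ and $t_{u_{i+1}}-t_{u_i}\in I_i$ for $i<r$. The set $D(\pi)$ of incidents *covered* by $\pi$ is the union of its occurrences. Its *cover rate* is $|D(\pi)|/n$. For a set $P$ of rules, let $D(P)=\bigcup_{\pi\in P}D(\pi)$.

*Definition 3 (Rigidity and weight):* The *rigidity* of $I_i$ is
$$\rho_i=1+\left\lceil \frac{\lambda_i}{\tau_i-\lambda_i}\right\rceil,$$
with $\rho_i=1$ if $\tau_i=\infty$. The *weight* of $\pi$ is $w(\pi)=1+\sum_i\rho_i$. We put $K=|P|$ and $W=\sum_{\pi\in P}w(\pi)$.

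The events of [1] are tuples of strings of bounded length. If each string is coded by its length and its symbols, an event pattern with '?' and '$*$' becomes a box. Thus an EPD sequence is a rule with all $\lambda_i=0$, and its weight is its length.

We let rules carry *labels* from a commutative idempotent semigroup, with a zero adjoined for empty sums. Examples are priorities under maximum and on/off switches under OR. We consider the following problem.

**R-EVENT PATTERN SCREENING (R-EPS)**

INSTANCE: A set $P$ of labelled rules of length at most $R$, and an incident database $D$.

QUESTION: For each incident $x$, what is the sum of the labels of the rules that cover $x$?

If every label is 1 and the sum is OR, the answer is the set $D(P)$ which screening deletes.

Times, coordinates, indices and labels occupy $O(1)$ words, and operations on them take unit time. The notation $\tilde O$ hides factors polylogarithmic in $W$ and in the amount of input held in memory. These factors depend on $R$ and $c$. We use the standard range tree.

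*Lemma 1 (see [11]):* In any fixed dimension, $A$ labelled points can be stored in $A\log^{O(1)}A$ time and space. The sum of the labels in a query box can then be found, and a label can be changed, in $\log^{O(1)}A$ worst-case time.

The roles of points and boxes may be exchanged, by treating a box as a point with twice as many coordinates.

A *tuple* is an increasing sequence $v$ of at most $R$ indices, with one entry marked. The mark matters only in Theorem 2. We represent $v$ by a point of fixed dimension, padded with zeros. This point lists the length of $v$, the position of the mark, the indices, their times and events, and the successive time differences.

The condition "$v$ is an occurrence of $\pi[i..j]$" then says that this point lies in a box. It remains a box condition if we also prescribe the position of the mark, or restrict some indices or times to intervals.

## III. Occurrences Inside a Block

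A *block* is a set $X=\{b+1,\ldots,b'\}$ of consecutive indices. For sequences $u,v$ of equal length, $u\vee v$ and $u\wedge v$ denote the coordinatewise maximum and minimum.

*Lemma 2:* Let $\sigma$ be a rule.

(a) If $u$ and $v$ are occurrences of $\sigma$, then so are $u\vee v$ and $u\wedge v$.

(b) Let $F$ be the set of last indices of the occurrences of $\sigma$ inside a block $X$. For a time interval $C$, let $F_C$ be the set of last indices of those whose first time lies in $C$. If $F_C\ne\emptyset$, then
$$F_C=F\cap[\min F_C,\max F_C].$$

*Proof:* (a) Let $z=u\vee v$. It is increasing, and each $z_k$ is $u_k$ or $v_k$, so its event lies in $p_k$. Since times are nondecreasing, $t_{z_k}=\max(t_{u_k},t_{v_k})$. The inequalities $t_{u_k}+\lambda_k\le t_{u_{k+1}}\le t_{u_k}+\tau_k$ hold for both $u$ and $v$. Taking maxima gives them for $z$. Minima are treated in the same way.

(b) One inclusion is clear. For the other, take occurrences $u,u'$ inside $X$ which start in $C$ and end at $\min F_C$ and $\max F_C$, respectively. Let $v$ be an occurrence inside $X$ that ends at some $y$ between these two indices. By (a), $z=(v\vee u)\wedge u'$ is an occurrence inside $X$, and it ends at $y$. Moreover $\min(u_1,u'_1)\le z_1\le u'_1$, so $t_{z_1}\in C$. Hence $y\in F_C$. ■

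Next we define what a rule must remember of the past.

*Definition 4 (States):* For a rule $\pi$ of length $r$, let $V_j$ be the set of last indices of the occurrences of $\pi[1..j]$. The *state* of $\pi$ at $b\ge1$ consists of the sets
$$E_b(\pi,j)=[t_b,\infty)\cap\bigcup_{y\in V_j,\ y\le b}(t_y+I_j)\qquad(1\le j<r).$$
We put $E_0(\pi,j)=\emptyset$ for $j\ge1$, and $E_b(\pi,0)=\mathbb R$ for all $b\ge0$.

*Lemma 3:* (a) An index $x>b$ belongs to $V_j$ if and only if, for some $i\le j$, there is an occurrence $v$ of $\pi[i..j]$ that ends at $x$ and satisfies $v_1>b$ and $t_{v_1}\in E_b(\pi,i-1)$.

(b) For $j\ge1$, the set $E_b(\pi,j)$ is a union of at most $\rho_j$ disjoint closed intervals.

*Proof:* (a) Given an occurrence of $\pi[1..j]$ ending at $x$, let $v$ be its part after $b$. Conversely, suppose that $v$ is given. If $i=1$, there is nothing to prove. If $i>1$, then $t_{v_1}\in t_y+I_{i-1}$ for some $y\le b$ in $V_{i-1}$. Prefix to $v$ an occurrence of $\pi[1..i-1]$ ending at $y$.

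(b) Assume $b\ge1$ and $\tau_j<\infty$. Only indices $y$ with $t_y\in[t_b-\tau_j,t_b]$ contribute. We can partition this range into at most $\rho_j$ intervals of length at most $\tau_j-\lambda_j$, which we call *cells*.

Consider any set of indices whose times lie in one cell. The intervals $t_y+I_j$ of its first and last members meet, and their union contains the intervals of all other members. So each cell contributes at most one interval. If $\tau_j=\infty$, the same holds with the single cell $(-\infty,t_b]$. ■

The *table* of a block $X$ consists of range trees on all tuples inside $X$. The tuples are labelled by their first or last index, under minimum or maximum. The table is built in $\tilde O(|X|^R)$ time and does not depend on any rule. In $\tilde O(1)$ time, it returns the least or greatest first or last index among the tuples that satisfy a given box condition.

For a rule $\pi$, let $F_{ij}$ be the set of last indices of the occurrences of $\pi[i..j]$ inside $X$. We never list these sets.

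*Lemma 4:* Suppose that the table of $X=\{b+1,\ldots,b'\}$ and the state of $\pi$ at $b$ are given. In $\tilde O(w(\pi))$ time we can compute

(a) sets $J_{ij}$ for $1\le i\le j\le r$, each a union of $O(w(\pi))$ disjoint intervals of indices, such that
$$V_j\cap X=\bigcup_{i\le j}(F_{ij}\cap J_{ij});\tag{1}$$

(b) the state of $\pi$ at $b'$.

*Proof:* (a) For each interval $C$ of $E_b(\pi,i-1)$, consider the occurrences of $\pi[i..j]$ inside $X$ that start in $C$. If there are any, the table gives their least and greatest last index, and we put the interval between these two into $J_{ij}$. We merge overlapping intervals by sorting. Lemmas 2(b) and 3(a) give (1), and Lemma 3(b) bounds the number of queries.

(b) We have
$$E_{b'}(\pi,j)=[t_{b'},\infty)\cap\Bigl(E_b(\pi,j)\cup\bigcup_{y\in V_j\cap X}(t_y+I_j)\Bigr).$$
Take the cells for $b'$ from the proof of Lemma 3. By binary search, turn them into at most $\rho_j$ disjoint intervals of $X$. For each $i\le j$, intersect these with the intervals of $J_{ij}$. Both families are disjoint and sorted, so merging them gives $O(w(\pi))$ pieces.

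In each piece, ask the table for the first and last members $y$ of $F_{ij}$. A piece lies in one cell, so their two intervals $t_y+I_j$ account for all members of $F_{ij}$ in that piece. By (1), every contributing $y\in V_j\cap X$ is accounted for. We merge these $O(w(\pi))$ intervals with $E_b(\pi,j)$ and cut the result at $t_{b'}$. ■

## IV. Algorithms for R-EPS

Let $m=\lceil W^{1/R}\rceil$, and cut the indices into blocks $X_1,X_2,\ldots$ of size $m$. The last block may be shorter. By Lemma 4, the states of all rules can be moved across one block in total time $\tilde O(m^R+W)=\tilde O(W)$. Both algorithms in this section are deterministic.

### A. Detection without look-ahead

We say that a rule *ends at* $x$ if it has an occurrence with last index $x$. Put $b_q=\max\{0,(q-2)m\}$. For each rule $\pi$ of length $r$, each $i\le r$, and each interval $C$ of $E_{b_q}(\pi,i-1)$, form the box

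> $v$ is an occurrence of $\pi[i..r]$, and $t_{v_1}\in C$.

Give this box the label of $\pi$. Let $S_q$ be a range tree on these boxes, of which there are at most $W$.

**Algorithm** DETECT;

1) Build $S_1$ and $S_2$ in advance.
2) When $x\in X_q$ arrives, query $S_q$ with every tuple in $\{b_q+1,\ldots,x\}$ that ends at $x$. Output the sum of the answers.
3) For $q\ge2$, spread the following work evenly over the arrivals of $X_q$: move all states across $X_{q-1}$, and build $S_{q+1}$.

*Theorem 1:* Fix $R$ and $c$. With $\tilde O(W)$ preprocessing time and memory, the sum of the labels of the rules ending at $x$ can be returned on the arrival of $x$, in $\tilde O(W^{1-1/R})$ worst-case time. These rules can also be listed on arrival, in $\tilde O(W^{1-1/R})$ amortized time plus $\tilde O(1)$ time per listed rule.

*Proof:* By Lemma 3(a), a rule ends at $x$ exactly when one of its boxes contains a tuple of Step 2. Repetitions do not change an idempotent sum, so the output is correct.

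Since $x-b_q\le2m$, Step 2 makes $O(m^{R-1})$ queries. Step 3 uses only completed blocks and costs $\tilde O(W/m)$ per arrival. Both amounts are $\tilde O(W^{1-1/R})$. Only a constant number of blocks, tables and range trees are kept.

For listing, use a second copy of $S_q$, labelled by box numbers under maximum. For each tuple, repeatedly find a box containing it, and remove that box by setting its label to zero. Report the rules of the removed boxes, each once. Then, for each pair $(\pi,i)$, put back only the box whose interval $C'$ is latest among those just removed.

We check that discarding a box with an earlier interval $C$ is harmless. Let $v'$ be a tuple ending at $x$ in the box of $C'$. Suppose that a tuple $v$ ending at a later $x'\in X_q$ lies in the box of $C$. By Lemma 2(a), $v\vee v'$ is an occurrence. It starts at $v'_1$ and ends at $x'$, so it lies in the box of $C'$. If that box has also been discarded by then, we repeat the argument.

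At most $R$ boxes are put back per reported rule. At most $W$ boxes are discarded per block, and none in $X_1$, so we charge the discards to the preceding block. ■

### B. Computing the covered incidents

Whether an incident is covered depends on the future as well as the past. We therefore apply Section III a second time, with $D$ and all rules reversed and all times negated. We call the resulting states *backward states*.

*Theorem 2:* Fix $R$ and $c$. After $\tilde O(W)$ preprocessing of $P$, R-EPS can be solved for any database of $n$ incidents in time
$$\tilde O\bigl(n\cdot\min\{n,W^{1/R}\}^{R-1}\bigr)$$
and memory $\tilde O(W+n)$. If the incidents are labelled instead, the sums over $D(\pi)$ for all $\pi\in P$ can be computed in total time $\tilde O(nW^{1-1/R}+W)$.

*Proof:* First consider one block $X$. Suppose that the forward states just before $X$ and the backward states just after $X$ are known.

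Let $V'_j$ be the set of first indices of the occurrences of $\pi[j..r]$. Let $F'_{jk}$ be the set of first indices of the occurrences of $\pi[j..k]$ inside $X$. The reversed Lemma 4 gives sets $J'_{jk}$ with
$$V'_j\cap X=\bigcup_{k\ge j}(F'_{jk}\cap J'_{jk}).$$
Only consecutive entries of an occurrence constrain each other, so $D(\pi)=\bigcup_j(V_j\cap V'_j)$. Therefore
$$D(\pi)\cap X=\bigcup_{i\le j\le k}(F_{ij}\cap F'_{jk})\cap(J_{ij}\cap J'_{jk}).\tag{2}$$

An index belongs to $F_{ij}\cap F'_{jk}$ exactly when it is entry number $j-i+1$ of an occurrence of $\pi[i..k]$ inside $X$. The set $J_{ij}\cap J'_{jk}$ is a union of $O(w(\pi))$ intervals. For each such interval $Y$, form the box

> $v$ is an occurrence of $\pi[i..k]$, and its entry number $j-i+1$ is marked and lies in $Y$.

By (2), $\pi$ covers $x\in X$ if and only if one of these boxes contains a tuple inside $X$ whose marked entry is $x$.

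Over all rules there are $O(W)$ boxes and $O(m^R)=O(W)$ tuples. To obtain the sum for each incident, we store the boxes and query with the tuples. To obtain the sum for each rule, we store the tuples with the labels of their marked entries and query with the boxes. Both results are correct by idempotence, and both take $\tilde O(W)$ time.

Now let $n>m$. We supply the states by recursion on a range of blocks, given the forward states at its left end and the backward states at its right end. For the whole database, these are the initial states of Definition 4. We split the range into halves, move the forward states across the left half, and move the backward states across the right half. Then we recurse on both halves.

There are $O(\log n)$ levels. Each takes $\tilde O(W)$ time per block and keeps $O(W)$ words. The total time is $\tilde O(nW/m)=\tilde O(nW^{1-1/R})$.

Finally let $n\le m$. We use the boxes "$v$ is an occurrence of $\pi$", which do not depend on $D$ and are stored during preprocessing. Querying with all $O(n^R)$ tuples solves R-EPS. The sums for the rules are obtained by treating $D$ as one block. ■

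## V. Applications to Screening and Dictionary Matching

### A. Online screening

Suppose that $\sum_i\tau_i\le L$ for every rule, where $0<L<\infty$. For EPD sequences with maximum delay $T_{\max}$, we may take $L=(R-1)T_{\max}$. A look-ahead of $L$ is necessary in general, since the last packet of an occurrence may arrive $L$ time units after the first.

Let $B$ be the largest number of incidents in a time interval of length $3L$. The algorithm need not know $B$.

*Theorem 3:* Fix $R$ and $c$, and let $0<\varepsilon\le1$. After $\tilde O(W)$ preprocessing, R-EPS can be solved online so that the answer for an incident at time $t$ uses only the traffic up to time $t+(1+\varepsilon)L$. The memory is $\tilde O(W+B)$, and the amortized time per incident is
$$\tilde O\bigl(\varepsilon^{-1}\min\{B,W^{1/R}\}^{R-1}\bigr).$$
For $K$ EPD sequences, this is $\tilde O(\varepsilon^{-1}K^{1-1/R})$.

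*Proof:* Cut the time axis into slots of length $\varepsilon L$. For each nonempty slot $[\theta,\theta')$, wait until time $\theta'+L$. Apply Theorem 2 to the incidents in $[\theta-L,\theta'+L)$, and output the answers for the incidents of the slot.

Every occurrence that meets the slot lies in this batch, so the answers are exact. A batch has at most $B$ incidents, and an incident belongs to $O(1/\varepsilon)$ batches. ■

Thus, up to logarithmic factors, the cost per packet stops growing with the packet rate once $B$ reaches $W^{1/R}$.

### B. Cover rates and the choice of patterns

The second part of Theorem 2 serves the mining step. We combine it with the size estimator of Cohen [12], counting each exponential random variable as one operation.

*Corollary 1:* Fix $R$ and $c$. Let $P$ be a given set of candidate rules, and let $0<\varepsilon<1/2$. With probability at least $1-1/(nK)$, all their cover rates can be estimated within a factor $1\pm\varepsilon$ in time
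$$\tilde O\bigl(\varepsilon^{-2}(nW^{1-1/R}+W)\bigr).$$
For $k\le K$, in $k$ times this time and with the same probability, one can choose $k$ candidates that cover at least $1-1/e-2\varepsilon$ times as many incidents as the best $k$ candidates.

*Proof:* Label the incidents with independent exponential variables of mean 1, under minimum. The minimum over a set of size $z\ge1$ is exponential with mean $1/z$, and an empty set is recognized exactly. By the Chernoff bound for exponential variables, the reciprocal of the average of $O(\varepsilon^{-2}\log(2nK))$ repetitions is within a factor $1\pm\varepsilon$ of $z$, except with probability $1/(nK^3)$. A union bound gives the first claim.

For the second claim, perform $k$ greedy rounds. In each round, give fresh labels to the uncovered incidents only, and choose the rule with the largest estimate. Its cover is found in $O(n)$ time by one forward and one backward scan for each position.

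The gain of this rule is at least $1-2\varepsilon$ times the best gain. Hence it is at least $(1-2\varepsilon)/k$ times the current shortfall from the optimum. After $k$ rounds, the shortfall is at most $e^{-(1-2\varepsilon)}\le1/e+2\varepsilon$ times the optimum. ■

### C. Dictionary matching with several gaps

A *gapped pattern* has the form $A_1\{\alpha_1,\beta_1\}A_2\cdots\{\alpha_{r-1},\beta_{r-1}\}A_r$. The $A_i$ are nonempty strings, and $\{\alpha_i,\beta_i\}$ matches any string whose length is between $\alpha_i$ and $\beta_i$.

Consider a dictionary of $K$ such patterns with $r\le R$. Let $M$ be the total length of their strings, and let $\alpha^*$ be the least of all the $\alpha_i$ (zero if there are no gaps). Put
$$W'=K+\sum_{\text{all gaps}}\frac{\alpha_i-\alpha^*+|A_{i+1}|}{\beta_i-\alpha_i+1}.$$

*Theorem 4:* Fix $R$. With $\tilde O(M+W')$ preprocessing time and $\tilde O(M+W')+O(\alpha^*)$ memory, the patterns ending at each character of an online text can be listed before the next character arrives. The amortized time is $\tilde O(W'^{\,1-1/R})$ per character, plus $\tilde O(1)$ per listed pattern. The sum of their labels can be returned in $\tilde O(W'^{\,1-1/R})$ worst-case time.

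*Proof:* Arrange the strings of the dictionary and the empty string in a tree. The parent of a string is its longest proper suffix in this set. Let $f(y)$ be the preorder number of the longest of these strings that ends at text position $y$. For $y\le0$, let $f(y)$ be the number of the root. A string $A$ ends at $y$ exactly when $f(y)$ lies in the preorder interval of the subtree of $A$.

The Aho–Corasick automaton [13] computes $f(y)$. Store the transitions of each state in a persistent search tree, obtained from that of its failure state by inserting its own edges. This takes $O(M\log M)$ time and space, and gives $O(\log M)$ worst-case time per character.

Turn position $y$ into an incident with time $y$ and event
$$\bigl(f(y),\,f(y-\alpha^*),\,\ldots,\,f(y-(R-1)\alpha^*)\bigr).$$
Turn a gapped pattern into the rule in which $p_i$ says that $A_i$ ends at $y-(r-i)\alpha^*$, and
$$I_i=\bigl[\alpha_i-\alpha^*+|A_{i+1}|,\ \ \beta_i-\alpha^*+|A_{i+1}|+\tfrac12\bigr].$$

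Suppose that each $A_i$ ends at $x_i$, and put $y_i=x_i+(r-i)\alpha^*$. The $i$-th gap has length $x_{i+1}-|A_{i+1}|-x_i$. This length lies in $[\alpha_i,\beta_i]$ exactly when $y_{i+1}-y_i\in I_i$, and in that case $y_i<y_{i+1}$. Since $y_r=x_r$, the pattern and the rule end at the same positions. The rules have total weight $O(W')$, so Theorem 1 applies. ■

If all gaps share their lower bound, then $W'\le2M$. The time is then $\tilde O(M^{1-1/R})$ for arbitrary individual upper bounds, which includes the setting of [2] and [3]. If each width $\beta_i-\alpha_i+1$ is at least a constant fraction of $\alpha_i+|A_{i+1}|$, the time is $\tilde O(K^{1-1/R})$. Neither bound involves suffix chains.

## VI. A Lower Bound for R-EPS

*Definition 5 (Semigroup programs):* A *semigroup program* for $(P,D)$ is a sequence of steps. Each step adds two values, and each of these is a label or the result of an earlier step. For every covered incident, one designated value must equal its answer, for all labellings in all commutative idempotent semigroups.

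The program may depend arbitrarily on $P$ and on all of $D$. Only additions of labels are counted, including those made in preprocessing. The algorithm of Theorem 2 produces such a program.

If all rigidities are at most $\rho$, then $W\le RK\rho$. Treating the rules separately takes $O(nK)$ time. So for $n\ge K$, the better of the two methods uses $\tilde O(n\min\{K,(K\rho)^{1-1/R}\})$ steps. We show that this is optimal up to polylogarithmic factors when $n$ is a sufficiently large polynomial in $K$.

The proof uses Nechiporuk's argument for matrices without large all-ones submatrices. It is applied to a random shift-invariant matrix, as in Grinchuk's work. See [14] for both.

*Theorem 5:* Fix $R\ge2$. For all integers $K,\rho\ge1$ and $n\ge2R^2K$, there are at most $K$ rules of length $R$ with rigidities at most $\rho$, and a database of at most $n$ incidents, for which every semigroup program has at least
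$$\Omega\!\left(\frac{n\cdot\min\{K,(K\rho)^{1-1/R}\}}{\log^{R+2}n}\right)-n$$
steps. The number of distinct events may grow with $K$. For $\rho=1$, the rules are EPD sequences without wildcards and with one common delay.

*Proof:* Put
$$G=\min\{\lceil\rho/2\rceil,\lfloor K^{1/(R-1)}\rfloor\},\qquad H=\lfloor(K/G^{R-1})^{1/R}\rfloor,\qquad Z=\lfloor n/(RH)\rfloor.$$
Then $HG\le H^RG^{R-1}\le K$, so $Z\ge2RG$. Also $HG\ge\frac12(KG)^{1/R}$, which gives
$$(HG)^{R-1}=\Omega\bigl(\min\{K,(K\rho)^{1-1/R}\}\bigr).\tag{3}$$

*The instance.* The events are the pairs $(j,a)$ with $1\le j\le R$ and $1\le a\le H$, coded as distinct points. Take one rule for every choice of $a_1,\ldots,a_R\in\{1,\ldots,H\}$ and $g_1,\ldots,g_{R-1}\in\{0,\ldots,G-1\}$. It has
$$p_j=\{(j,a_j)\},\qquad I_j=[2RHg_j,\ 2RHg_j+RH].$$
The rigidity of $I_j$ is $1+2g_j\le\rho$.

The database has rounds $z=1,\ldots,Z$. If the event $(j,a)$ is present in round $z$, its time is $2RHz+(j-1)H+a$. Events with $j=R$ are always present. Every other event is present in each round independently with probability $1/2$.

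The time from $(j,a)$ in round $z$ to $(j+1,a')$ in round $z'$ is $2RH(z'-z)$ plus a number between $1$ and $2H-1$. It lies in $I_j$ exactly when $z'-z=g_j$.

Call an incident with an event $(R,a)$ in a round $z>RG$ a *target*. There are $H(Z-RG)\ge n/(4R)$ targets. For a rule and $j<R$, put $o_j=g_j+\cdots+g_{R-1}<RG$, and call $(a_j,o_j)$ its $j$-th *probe*. A rule is determined by $a_R$ and its probes. It covers the target $(R,a)$ of round $z$ if and only if $a_R=a$ and $(j,a_j)$ is present in round $z-o_j$ for every $j<R$.

*Choice of the database.* Let $T$ count the pairs of a target and a rule covering it. Let $T_0$ be $(HG)^{R-1}$ times the number of targets. We have $T\le T_0$ and $\mathbb E\,T=2^{1-R}T_0$. Hence $T\ge2^{-R}T_0$ with probability at least $2^{-R}$.

Let $s=\lceil2\log_2n\rceil+2R$. A *grid* consists of an index $j<R$, a set of $s$ possible $j$-th probes $(a,o)$, and a set of $s$ rounds $z>RG$, such that the $s^2$ pairs $(a,z-o)$ are distinct. It is *full* if $(j,a)$ is present in round $z-o$ for all these pairs. The probability that some grid is full is at most
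$$R\,(HRG)^sZ^s\,2^{-s^2}\le R\,(n^22^{-s})^s<2^{-R}.$$
We can therefore fix a database with $T\ge2^{-R}T_0$ and no full grid.

*Large sets of rules share few targets.* Put $\ell=s^{R-1}$. Suppose that more than $\ell$ rules all cover the same $s^3$ targets. They have the same $a_R$, so these targets lie in distinct rounds. For some $j$, the rules have more than $s$ distinct $j$-th probes, and we fix $s$ of them.

Choose rounds of these targets one at a time. After choosing $z$, exclude the at most $s^2$ rounds $z-o+o'$, where $o$ and $o'$ range over the offsets of the fixed probes. Since there are $s^3$ rounds, we can choose $s$ of them. They form a full grid with the fixed probes, a contradiction.

*Counting steps.* Label each rule $\pi$ by $\{\pi\}$, with union as the sum. Call a step *large* if its value has more than $\ell$ elements.

Consider a target covered by $h>\ell$ rules. For each of these rules, follow a path of operands from the answer of the target down to the label of the rule. Somewhere the path passes from a large step to an operand with at most $\ell$ elements. A step has two operands, so the answer depends on at least $h/(2\ell)$ large steps.

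The value of each such step is a subset of the answer. By the previous part, a large step therefore serves fewer than $s^3$ targets. Targets with $h\le\ell$ contribute at most $\ell n$ to $T$. Thus the number of steps is at least
$$\frac{T-\ell n}{2\ell s^3}\ \ge\ \frac{T}{2s^{R+2}}-n.$$
The theorem follows from (3) and $T\ge2^{-R}(HG)^{R-1}n/(4R)$. ■

The rules that cover a target are exactly those that end at it. So the bound also applies to the label sums of Theorem 1. It applies to those of Theorem 4 as well. To see this, fill the unused integer times with a blank symbol, which gives a text of length $O(n)$, and use the gaps $\{2RHg_j,\ 2RHg_j+RH-1\}$. The resulting dictionary has $W'=O(KG)$.

## VII. Conclusions

For every fixed length $R$, traffic can be screened exactly and online against $K$ given EPD sequences in $\tilde O(K^{1-1/R})$ amortized time per packet. The same method estimates the cover rates of given candidates and matches dictionaries with several individually bounded gaps. In the semigroup model, with rigidities at most $\rho$, the optimal cost per packet is $\min\{K,(K\rho)^{1-1/R}\}$ up to polylogarithmic factors.

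Several questions remain. The lower bound does not exclude faster algebraic algorithms outside the semigroup model, in particular for unlabelled screening. Corollary 1 starts from given candidates, and we do not know whether their cover rates can be computed exactly with the same exponent. Finally, the range trees contribute a high power of a logarithm, and the algorithms have not been tested on darknet data.
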